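\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\trdeg}{trdeg}
\DeclareMathOperator{\spn}{span}

\title{Batch-Normalized Networks Reach Zero Training Loss\\ at Every Learning Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With Batch Normalization (BN), gradient descent approaches a stationary point whatever the learning rate of the normalized weights. In experiments more happens: the training loss goes to zero. We prove this for nonlinear networks of finite width. Take a two-layer sigmoid, tanh or softplus network with BN in both layers, and freeze the BN gains and shifts, with the hidden shifts at generic values. Suppose that the output gain exceeds the standard deviation of the labels and that the smoothing constant of BN is small enough. Then, on $n$ generic examples and at any width $m\ge n$, gradient descent converges geometrically to zero loss for \emph{every constant learning rate} and \emph{almost every initialization}. No regularizer or noise is used, and the weights need not stay near their initial values. For densely connected networks of any depth whose first layer has width at least $2n$, we prove convergence to zero loss for every learning rate and every initialization, under arbitrarily small summable perturbations. The proofs rest on an exclusion principle: no nonzero residual can be invisible, to first order, to $n-1$ neurons with generic shifts.
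\end{abstract}

\section{Introduction}

Batch Normalization \citep{ioffe} standardizes the input of each neuron over the batch, and then applies a gain $\gamma$ and a shift $\beta$. If the neuron has weight $w$ and its inputs $x_i$ have mean $\bar x$ and covariance $S$, the result is
\begin{equation}\label{eq:bn}
\mathrm{BN}(w^\top x_i)=\gamma\,\frac{w^\top(x_i-\bar x)}{\sqrt{w^\top Sw+\epsilon\|w\|^2}}+\beta .
\end{equation}
Here $\epsilon\ge0$ is a smoothing constant, in the scale-invariant form introduced by Arora, Li and Lyu \citep{all}. The loss does not depend on $\|w\|$, so each gradient step is orthogonal to $w$ and lengthens it. This lowers the effective learning rate $\eta/\|w\|^2$. Arora, Li and Lyu deduced that, on smooth losses, the gradient tends to zero at the optimal rate for every learning rate $\eta$ of the scale-invariant weights. They called this \emph{auto rate-tuning}.

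\paragraph{From small gradients to small loss.}
A stationary point may fit the data badly, so their theorem does not say that training succeeds. Their experiments suggest that it does: the training loss went to zero for all learning rates tried between $10^{-2}$ and $10^2$. This leads to our question: \emph{can a nonlinear batch-normalized network of fixed size be proved to fit its data at every learning rate?}

The usual route to zero loss keeps the weights near a random initialization. That route is closed here, because a large step turns each weight vector by almost a right angle. One needs to control every place where the dynamics can end. However, networks with smooth activations can have spurious local minima at every width \citep{ding}, and normalization alone does not remove them (Proposition~\ref{prop:equal}).

\paragraph{Frozen generic shifts.}
Those minima arise when many identical neurons sit at the same bad position. We show that the shifts already present in \eqref{eq:bn} can prevent this. It is enough to draw them once from any density and leave them untrained. All trained parameters are then scale-invariant, and no learning rate is left to tune.

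\subsection{Our contributions}

We study the square loss on $n$ generic inputs of any dimension. We assume that the labels are within the range of the output BN, in the sense of \eqref{eq:range} below. This condition involves neither the learning rate nor the initialization.
\begin{enumerate}
\item For two-layer networks of width $m\ge n$ and almost all labels, gradient descent on both layers converges geometrically to zero loss, for every $\eta>0$ and almost every initialization (Theorem~\ref{thm:main}). The width cannot be lowered in general, and the statement is false with equal shifts.
\item For networks of any depth in which $2n$ first-layer neurons also feed the output, every non-optimal critical point is a strict saddle. Gradient descent with arbitrarily small summable perturbations reaches zero loss almost surely, for every $\eta>0$ and every initialization. Without perturbations, almost every convergent run reaches zero loss (Theorem~\ref{thm:deep}).
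\end{enumerate}
To our knowledge, these are the first zero-loss guarantees for normalized nonlinear networks that hold at all learning rates for one fixed network. They are asymptotic: we do not bound the time spent before the final phase of convergence.

\subsection{Related works}

\textbf{Optimization with normalization.} The stationarity theorem of \citep{all} builds on WNGrad \citep{wngrad} and was extended to weight decay in \citep{li}. Cai, Li and Shen \citep{cai} proved convergence at arbitrary weight learning rates for \emph{linear} least squares with BN. Dukler, Gu and Mont\'ufar \citep{dukler} proved global convergence for wide weight-normalized ReLU networks with small steps near a random initialization.

\textbf{Global convergence.} Kernel arguments \citep{du}, including those at linear width \citep{nm}, prescribe the initialization and bound the step size. Large steps are allowed in \citep{wu} for the logistic loss, at a width that grows with the step. The mean-field theorem of \citep{cb} concerns infinite width. Recently, Wang \citep{wang} treated general architectures from almost every initialization, with bounded steps and convergence to approximate stationarity. Tsipory et al.\ \citep{tsipory} proved convergence of Langevin dynamics to a loss floor from a Gaussian initialization, and zero loss for shallow networks after a switch to gradient flow. Petit, Poon and Peyr\'e \citep{petit} review this area and note the lack of a general finite-width theory from arbitrary initialization.

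\textbf{Benign landscapes.} The closest landscape result that we know is due to Liang, Sun and Srikant \citep{liang}. They give each neuron its own generic regularization coefficient and show, for squared-ReLU networks, that local minima classify correctly. Dimension counts of this kind also appear in low-rank semidefinite programming \citep{bvb}. We borrow the idea, but use no regularizer, and our count needs a new finiteness lemma. Fixed random parameters are used to break symmetries in \citep{lim,ziyin}, and connections to the output are used to remove bad valleys in \citep{nmh}. Our arguments for avoiding saddles follow \citep{lee,jin}.

\section{General framework}

\subsection{The networks}

Let $x_1,\dots,x_n\in\R^d$ be the inputs, centered so that $\sum_ix_i=0$, with covariance $S$. Normalization is over the full batch. We work in
\[
E=\Big\{v\in\R^n:\sum_iv_i=0\Big\},\qquad \ip{v}{v'}=\frac1n\sum_iv_iv_i',\qquad |v|^2=\ip vv .
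\]
Let $P$ be the orthogonal projection onto $E$. We write $\|\cdot\|$ for the Euclidean norm of parameters. The output shift is fixed at the mean label, so we regard the labels as a vector $y\in E$, and $|y|$ is their standard deviation.

The activation $\sigma$ is the sigmoid, tanh or softplus. The first layer uses \eqref{eq:bn} with gain $1$, no smoothing, and frozen shifts $\beta_1,\dots,\beta_m$. The centered output of a neuron is
\[
h_\beta(w)=P\Big(\sigma\big(w^\top x_i/\sqrt{w^\top Sw}+\beta\big)\Big)_{i\le n}\in E .
\]
The output layer uses \eqref{eq:bn} with a frozen gain $\gamma>0$ and with $\epsilon>0$. For $\theta=(a,w_1,\dots,w_m)$, the network and its loss are
\begin{equation}\label{eq:net}
u(\theta)=\sum_{j=1}^ma_jh_{\beta_j}(w_j),\qquad
f(\theta)=\frac{\gamma u}{\sqrt{|u|^2+\epsilon\|a\|^2}},\qquad
\Loss(\theta)=\frac12|f(\theta)-y|^2 .
\end{equation}
Deep networks are defined in Section~\ref{sec:deep}. We call $a,w_1,\dots,w_m$ the \emph{blocks} of $\theta$ and denote a typical block by $\theta^b$. Parameters always have nonzero blocks. The loss is unchanged when one block is multiplied by a positive number. Gradient descent is
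\begin{equation}\label{eq:gd}
\theta_{t+1}=G(\theta_t),\qquad G(\theta)=\theta-\eta\nabla\Loss(\theta).
\end{equation}

\subsection{Assumptions on the data}

We assume $n>d$ and the following condition.
\begin{itemize}
\item[(G)] If $k\le d$ and $q^1,\dots,q^k\in E\cap\Q^n$ are linearly independent, then so are the vectors $\sum_iq^l_ix_i$, $l\le k$.
\end{itemize}
Its failure is contained in countably many proper algebraic sets, so (G) holds for almost all inputs. It implies that $S$ is invertible, so that $\Loss$ is analytic. It also implies that any $d$ inputs are linearly independent and any $d+1$ are affinely independent. The case $d\ge n$ reduces to $d=n-1$, because components of $w_j$ orthogonal to the inputs neither move nor affect the loss.

Each theorem provides a constant $\kappa>0$ that depends only on the inputs and the frozen data of the hidden layers. Our assumption on the labels is
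\begin{equation}\label{eq:range}
|y|^2<\gamma^2\,\frac{\kappa}{\kappa+\epsilon}.
\end{equation}
Since $|f|<\gamma$, zero loss requires $|y|<\gamma$. In that case \eqref{eq:range} holds for all small $\epsilon$. The smoothing has a real role here: it lets a network with a frozen gain choose the scale of its output.

\subsection{The intrinsic optimization problem}

As in \citep{all}, we study the landscape with the scales removed. Let $\W=\{w:w^\top Sw=1\}$ and $\U=\{\|a\|=1\}\times\W^m$. A critical point is a \emph{strict saddle} if the Hessian has a negative eigenvalue. It is \emph{Morse--Bott} if it lies on a submanifold of critical points whose tangent space there is the kernel of the Hessian. The parameter space is the product of $\U$ with the block scales, so both properties can be checked on $\U$.

On $\U$ we have $\Loss=\Lambda(u)$, where $\Lambda(u)=\frac12|\varphi(u)-y|^2$ and $\varphi(u)=\gamma u/\sqrt{|u|^2+\epsilon}$. The map $\varphi$ is a diffeomorphism from $E$ onto the open ball of radius $\gamma$, and $D\varphi$ is symmetric. Define
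\begin{equation}\label{eq:delta}
\delta=\nabla\Lambda(u)=D\varphi(u)(f-y),\qquad
\mu=\ip\delta u=\frac{\epsilon}{|u|^2+\epsilon}\ip{f-y}{f}.
\end{equation}
We call $\delta$ the \emph{residual}. It vanishes exactly when the loss does. With $\delta$ held fixed, put
\[
F_{\delta,\beta}=\ip\delta{h_\beta(\cdot)}:\W\to\R,\qquad F_j=F_{\delta,\beta_j},\qquad \psi_\delta=\ip\delta{u(\cdot)}:\U\to\R .
\]
A point is critical for $\Loss$ exactly when it is critical for $\psi_\delta$, that is, when
\begin{equation}\label{eq:crit}
F_j(w_j)=\mu a_j\quad\text{and}\quad a_j\,dF_j|_{w_j}=0\qquad\text{for all }j .
\end{equation}
At such a point, for a tangent vector $\xi=(\alpha,\omega_1,\dots,\omega_m)$ with $\alpha\perp a$,
\begin{align}
\Hess\Loss[\xi,\xi]&=\nabla^2\Lambda[Du\,\xi,Du\,\xi]+\Hess\psi_\delta[\xi,\xi],\label{eq:hess}\\
\Hess\psi_\delta[\xi,\xi]&=-\mu\|\alpha\|^2+2\sum_j\alpha_j\,dF_j(\omega_j)+\sum_ja_j\Hess F_j[\omega_j,\omega_j].\label{eq:hesspsi}
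\end{align}

\subsection{Key observation: few neurons can miss the same residual}

Say that neuron $j$ \emph{can miss} $\delta$ if $0$ is a critical value of $F_{\delta,\beta_j}$. This means that at some weight, its output and all first derivatives of its output are orthogonal to $\delta$. Appendix~\ref{app:finite} derives the following lemma from Ax's theorem on exponentials.

\begin{lemma}[Finiteness]\label{lem:finite}
Assume (G) and let $\delta\in E\setminus\{0\}$.
\begin{enumerate}
\item[(a)] For every $\beta\ne0$, the function $F_{\delta,\beta}$ has finitely many critical points on $\W$.
\item[(b)] There are only finitely many $\beta\in\R$ for which $0$ is a critical value of $F_{\delta,\beta}$.
\end{enumerate}
\end{lemma}

The sets whose dimensions we count are definable in the real exponential field, which is o-minimal \citep{wilkie}. We use these standard facts \citep{vdd,vddm}. A definable set is a finite union of connected analytic cells. A definable subset of $\R^k$ is null exactly when its dimension is less than $k$. Definable maps do not increase dimension. If all fibers of a definable surjection have dimension $k$, then the dimension of its domain is $k$ plus that of its image.

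\begin{lemma}[Exclusion principle]\label{lem:excl}
Assume (G). For $A\subseteq[m]$, let $D_A$ be the set of $\delta\ne0$ that every neuron in $A$ can miss. For almost every $(\beta_1,\dots,\beta_m)$, we have $\dim D_A\le n-1-|A|$ whenever $|A|\le n-2$, and $D_A=\emptyset$ whenever $|A|\ge n-1$.
\end{lemma}
\begin{proof}
Let $|A|\le n-1$. The set of pairs $(\delta,(\beta_j)_{j\in A})$ with $\delta\in D_A$ has finite fibers over $\delta$, by Lemma~\ref{lem:finite}(b). So its dimension is at most $n-1$. The shifts over which its fiber has dimension at least $n-|A|$ therefore form a set of dimension at most $|A|-1$, which is null in $\R^A$. Finally, $D_A$ is invariant under scaling, so it is empty if its dimension is at most $0$. It also shrinks as $A$ grows.
\end{proof}

We call the shifts \emph{generic} if they are nonzero and satisfy the conclusion of Lemma~\ref{lem:excl}.

\section{Training two-layer networks by gradient descent}

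\subsection{Settings and main theorem}

\textbf{Assumptions on learning rates.} We only assume $\eta>0$. Using a different constant rate for each block is equivalent to rescaling the initialization, so that case is covered too.

In this section the constant in \eqref{eq:range} is
\begin{equation}\label{eq:kappa}
\kappa=\min\Big\{\sum_{j=1}^mF_{\delta,\beta_j}(w_j)^2:\ |\delta|=1,\ w_j\text{ is a critical point of }F_{\delta,\beta_j}\text{ for all }j\Big\}.
\end{equation}

\begin{theorem}\label{thm:main}
Assume (G), let $m\ge n$, and let the shifts be generic. Then $\kappa>0$. For all $\gamma,\epsilon>0$ and almost every $y$ satisfying \eqref{eq:range}, the following holds.

For every $\eta>0$ and almost every $\theta_0$, gradient descent \eqref{eq:gd} converges to a point of zero loss, and $\Loss(\theta_t)\le Cq^t$ for some $C<\infty$ and $q<1$ that depend on the run.

If the shifts are drawn independently from a fixed density, then $\liminf_{m\to\infty}\kappa/m>0$ almost surely.
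\end{theorem}

Thus, when $|y|<\gamma$, one can take $m=n$ and a small $\epsilon$, or any prescribed $\epsilon$ and a large width. In both cases a single network works for all learning rates and all initialization schemes that have a density.

The bound $m\ge n$ cannot be lowered in a statement covering all $d$. For $d=1$ the manifold $\U$ has dimension $m-1$, so almost no $y$ can be fitted when $m<n$. Some condition on the shifts is also needed.

\begin{proposition}\label{prop:equal}
Assume (G) with $d=2$ and $n\ge4$, and let all shifts equal some $\beta\neq0$. For any $\gamma,\epsilon>0$ there is a nonempty open set of labels on which the following holds for all large $m$. Zero loss is attainable, but for every $\eta>0$ a nonempty open set of initializations converges to positive loss.
\end{proposition}

\subsection{Proof sketch}

The proof has three parts. The first shows that all non-optimal critical points are unstable, and it is short enough to give in full.

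\begin{lemma}\label{lem:shrink}
Let $m\ge n$ and assume \eqref{eq:range}. A critical point in $\U$ with $|u|^2\ge\kappa$ is a strict saddle.
\end{lemma}
\begin{proof}
We have $|f|^2\ge\gamma^2\kappa/(\kappa+\epsilon)>|y|^2$, so $\mu>0$ by \eqref{eq:delta}. Since $m>\dim E$, there is a unit vector $\alpha$ with $\sum_j\alpha_jh_{\beta_j}(w_j)=0$. Pairing with $\delta$ and using \eqref{eq:crit} gives $\mu\,\alpha^\top a=0$. So $\xi=(\alpha,0)$ is tangent, $Du\,\xi=0$, and $\Hess\Loss[\xi,\xi]=-\mu<0$.
\end{proof}

\begin{lemma}\label{lem:saddle}
Assume (G), $m\ge n$ and generic shifts. Then $\kappa>0$. For every $y$ satisfying \eqref{eq:range}, each critical point with positive loss is a strict saddle.
\end{lemma}
\begin{proof}
The minimum in \eqref{eq:kappa} is over a compact set, and it is positive because $D_{[m]}=\emptyset$.

Suppose that a critical point has $\delta\ne0$ and a positive semidefinite Hessian. We claim that $dF_j|_{w_j}=0$ for all $j$. If $a_j\ne0$, this is \eqref{eq:crit}. If $a_j=0$, let $\alpha$ be the $j$-th coordinate vector, and let $s\omega_j$ be the only other nonzero component of $\xi$. By \eqref{eq:hess} and \eqref{eq:hesspsi}, $\Hess\Loss[\xi,\xi]$ is a constant plus $2s\,dF_j(\omega_j)$. It is nonnegative for all $s\in\R$, which proves the claim. Hence
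\[
\kappa|\delta|^2\le\sum_jF_j(w_j)^2=\mu^2\le|\delta|^2|u|^2 ,
\]
and Lemma~\ref{lem:shrink} gives a contradiction.
\end{proof}

With small steps, standard results would now finish the proof. With arbitrary steps the loss need not decrease, even at late times, and small gradients do not by themselves stop the iterates from drifting along a set of saddles. The other two parts rule this out.

\begin{lemma}\label{lem:mb}
Assume (G) and generic shifts, and fix $\gamma,\epsilon>0$. For almost every $y$, all critical points of $\Loss$ are Morse--Bott.
\end{lemma}

\begin{lemma}\label{lem:dyn}
Let $\Loss$ be analytic and scale-invariant in each block, with all critical points Morse--Bott. For every $\eta>0$, gradient descent converges to a critical point from every initialization. For almost every initialization, the Hessian at the limit is positive semidefinite and the convergence is geometric.
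\end{lemma}

For Lemma~\ref{lem:mb}, we use Lemma~\ref{lem:finite}(a) to show that degenerate critical points account for at most $n-2$ dimensions of labels. For Lemma~\ref{lem:dyn}, auto rate-tuning gives $\sum_t\|\nabla\Loss(\theta_t)\|^2<\infty$. The drift along a Morse--Bott manifold is quadratic in the gradient, so it is summable. Appendices~\ref{app:mb} and~\ref{app:gd} contain the full proofs, and Appendix~\ref{app:equal} proves Proposition~\ref{prop:equal}.

\section{Training deep networks}\label{sec:deep}

\subsection{Settings and main theorem}

We now let the output read any number of further features:
\begin{equation}\label{eq:deep}
u(\theta)=\sum_{j=1}^ma_jh_{\beta_j}(w_j)+\sum_{k=m+1}^{M}a_k\,g_k(w_1,\dots,w_m,\vartheta).
\end{equation}
Here $\vartheta$ is a list of additional trained blocks. Each $g_k$ takes values in $E$, is analytic, and is scale-invariant in each block. The output and the loss are as in \eqref{eq:net}, and $\U$ gains one unit sphere for each new block.

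This covers every acyclic network built on the first layer from analytic activations and \eqref{eq:bn}, with positive smoothing and frozen gains and shifts, as long as the first layer also feeds the output. Dense connectivity in the style of DenseNet \citep{dense} is an example, at any depth and with any later widths.

\begin{theorem}\label{thm:deep}
Assume (G), let $m\ge2n$, and let the first-layer shifts be generic. There is $\kappa>0$, independent of $y$ and of the output constants $\gamma,\epsilon$, such that the following hold for every $y$ satisfying \eqref{eq:range} and every $\eta>0$.
\begin{enumerate}
\item[(a)] Take any $\theta_0$ and any $0<\nu\le\frac16\min_b\|\theta_0^b\|$. Let $\theta_{t+1}=G(\theta_t)+\zeta_t$, where the $\zeta_t$ are independent and uniform in the centered balls of radii $\nu/(t+1)^2$. Then $\Loss(\theta_t)\to0$ almost surely.
\item[(b)] For almost every $\theta_0$, if the unperturbed iterates \eqref{eq:gd} converge, then their limit has zero loss. They do converge if $\eta\le c\min_b\|\theta_0^b\|^2$, where $c>0$ depends only on $\Loss$.
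\end{enumerate}
\end{theorem}

No genericity is required of the labels or of the later layers.

\subsection{Proof sketch}

The first-layer weights now affect the deep features, whose curvature we do not control. We get around this by counting negative directions.

\begin{lemma}\label{lem:deep}
Under the assumptions of Theorem~\ref{thm:deep}, there is such a $\kappa>0$ for which \eqref{eq:range} implies that each critical point with positive loss is a strict saddle.
\end{lemma}
\begin{proof}
Let $\mathcal K$ be the set of $(\theta,\delta)\in\U\times E$ such that $|\delta|=1$, $\theta$ is critical for $\psi_\delta$, and $\Hess\psi_\delta$ has at most $n-1$ negative eigenvalues at $\theta$. This set is compact and nonempty, and it does not involve $y,\gamma,\epsilon$. Put $\kappa=\min_{\mathcal K}|u|^2$.

Suppose that $u=0$ at a point of $\mathcal K$. Stationarity in $a$ still gives $F_j(w_j)=\mu a_j$ for $j\le m$, with $\mu=\ip\delta u=0$. By Lemma~\ref{lem:excl}, the set $B=\{j\le m:dF_j|_{w_j}\ne0\}$ has at least $m-(n-2)>n$ elements. For $j\in B$ choose $\omega_j$ with $dF_j(\omega_j)=1$. The vectors $\alpha\perp a$ supported on $B$ form a space of dimension at least $n$. For such $\alpha$, let $\xi$ have component $\alpha$ in $a$, components $-s\alpha_j\omega_j$ in $w_j$ for $j\in B$, and zeros elsewhere. Since $\psi_\delta$ is linear in $a$ and $\mu=0$,
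\[
\Hess\psi_\delta[\xi,\xi]=-2s\|\alpha\|^2+O(s^2\|\alpha\|^2).
\]
For small $s>0$ this gives $n$ negative eigenvalues, a contradiction. So $\kappa>0$.

Now take a critical point of $\Loss$ with $\delta\ne0$ and a positive semidefinite Hessian. Formula \eqref{eq:hess} still holds, so $\Hess\psi_\delta$ is nonnegative on $\ker Du$, which has codimension at most $n-1$. Thus $(\theta,\delta/|\delta|)\in\mathcal K$ and $|u|^2\ge\kappa$. The proof of Lemma~\ref{lem:shrink} varies only $a_1,\dots,a_m$, so it applies unchanged and gives a contradiction.
\end{proof}

Auto rate-tuning makes the squared steps summable. So there are infinitely many time windows $[t,t+t^{1/3}]$ in which the iterates barely move. Near a strict saddle, a perturbation of size $t^{-2}$ grows to constant size in $O(\log t)$ steps with high probability. These windows must therefore accumulate at zero loss. Appendix~\ref{app:deep} gives the full proof.

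\section{Conclusions and future works}

With frozen generic shifts, the guarantee of auto rate-tuning improves from stationarity to zero training loss. Normalization controls the step size and makes the landscape compact, and the shifts make every non-optimal critical point unstable.

Several questions remain. We have no quantitative lower bound on $\kappa$ in terms of $n$ and $d$, and no polynomial bound on the training time. For deep networks we need the connection from the first layer to the output, and at large learning rates we need perturbations or an assumption of convergence. Mini-batch gradients, ReLU activations and trained BN parameters are not covered.

\appendix

\section{Proof for the finiteness lemma}\label{app:finite}

We use the following form of Ax's theorem \citep{ax}. \emph{Let $z_1,\dots,z_k$, $k\ge1$, be germs of analytic functions of one variable, and suppose that no nontrivial rational linear combination of them is constant. Then $\trdeg_\C\C(z_1,\dots,z_k,e^{z_1},\dots,e^{z_k})\ge k+1$.} All fields below lie in the field of meromorphic germs.

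\paragraph{Step 1: an arc of critical points.}
If (a) fails, cell decomposition gives a nonconstant analytic arc $w(s)$ of critical points, with $\beta\ne0$ fixed. In this case set $p=w$, $\tilde x_i=x_i$, $Q=S$ and $D=d$.

If (b) fails, it gives an analytic arc $(w(s),\beta(s))$, with $\beta(s)$ nonconstant, along which $F_{\delta,\beta}$ and its differential on $\W$ vanish. Differentiating the value along the arc gives $\partial_\beta F_{\delta,\beta}(w)=0$. In this case set $p=(w,\beta)$, $\tilde x_i=(x_i,1)$, $Q=\mathrm{diag}(S,0)$ and $D=d+1$.

Let $I$ be the support of $\delta$. Put $z_i=w^\top x_i+\beta$ and $v_i=\sigma'(z_i)>0$. In both cases, along the arc,
\begin{equation}\label{eq:arc}
p^\top Qp=1,\qquad \sum_{i\in I}\delta_iv_i\tilde x_i\in\spn(Qp).
\end{equation}
Write $t_i=e^{cz_i}$, with $c=2$ for tanh and $c=1$ otherwise. For softplus, sigmoid and tanh, respectively,
\begin{equation}\label{eq:rational}
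1/v_i=1+t_i^{-1},\qquad 1/v_i=t_i+t_i^{-1}+2,\qquad 4/v_i=t_i+t_i^{-1}+2 .
\end{equation}

\paragraph{Step 2: $w(s)$ is nonconstant in case (b) as well.}
Suppose that $w$ is constant. Partition $I$ into the level sets $J$ of $i\mapsto w^\top x_i$, with values $c_J$. By \eqref{eq:rational}, the functions $\sigma'(c_J+\beta)$ are rational in $e^{c\beta}$ with distinct poles. So they are linearly independent, and \eqref{eq:arc} forces $\sum_{i\in J}\delta_i\tilde x_i=\lambda_J(Sw,0)$ for each $J$ and some $\lambda_J\in\R$. Pairing with $(w,-c_J)$ gives $\lambda_J=0$. But the inputs indexed by $J$ lie in an affine hyperplane. By (G), $|J|\le d$ and their vectors $\tilde x_i$ are independent. This contradicts $\delta_i\ne0$.

\paragraph{Step 3: the dimension of the arc.}
Let $V=\spn\{\tilde x_i:i\in I\}$. By (G), its dimension is $r=\min(|I|,D)$. The arc lies in $U=\{p:Qp\in V\}$. This is trivial if $r=D$. If $r<D$, the $\tilde x_i$ are independent, so the sum in \eqref{eq:arc} is a nonzero multiple of $Qp$.

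Moreover, $U\cap V^\perp=0$. Indeed, a vector in this intersection has $p^\top Qp=0$, so its $w$-part vanishes. In case (b), $p^\top\tilde x_i=0$ then shows that its last coordinate vanishes too.

Let $R$ be the space of $q\in\Q^I$ for which $\sum_iq_iz_i$ is constant, and let $k=\dim_\Q R$. The derivative $p'$ lies in $U$ and is not identically zero. So some $z_i$ with $i\in I$ is nonconstant, and $k<|I|$. Also, $p'$ is orthogonal to
\[
V_0=\spn_\R\Big\{\sum_iq_i\tilde x_i:q\in R\Big\}\subseteq V .
\]
Set $\chi=1$ if we are in case (a) with $I=[n]$, and $\chi=0$ otherwise. We claim that $\dim V_0=k-\chi$.

In case (a), $\sum_iq_ix_i=\sum_i(Pq)_ix_i$. The all-ones vector belongs to $R$ exactly when $I=[n]$, so $\dim PR=k-\chi$. By (G), $\dim V_0=\min(k-\chi,d)$. This is less than $d$ because $w'\not\equiv0$, and the claim follows. In case (b), the same argument shows that $R\cap E$ contributes its full dimension to $V_0$, through vectors with last coordinate zero. If some $q\in R$ has $\sum_iq_i\ne0$, it adds one dimension to both spaces. This proves the claim.

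Since $U$ embeds in the dual of $V$, we have $\dim(U\cap V_0^\perp)\le r-k+\chi$. This bounds the dimension of the affine hull of the arc. The polynomial $p^\top Qp-1$ vanishes on the arc. It does not vanish on the whole hull, because $w$ is nonconstant and $S$ is positive definite. So the field $K=\C(p)$ generated by the coordinates of the arc satisfies
\[
\trdeg_\C K\le r-k+\chi-1 .
\]

\paragraph{Step 4: counting transcendence degrees.}
Choose $|I|-k$ of the functions $cz_i$, $i\in I$, that are rationally independent modulo constants. Ax's theorem gives $\trdeg_\C K(t_i:i\in I)\ge|I|-k+1$. By \eqref{eq:rational}, $t_i$ is algebraic over $\C(v_i)$. Writing $v=(v_i)_{i\in I}$, we obtain
\begin{equation}\label{eq:lower}
\trdeg_KK(v)\ge|I|-r+2-\chi .
\end{equation}
On the other hand, \eqref{eq:arc} says that $v$ lies in the preimage of a line under a linear map of rank $r$. Both the line and the map are defined over $K$. So $v=\sum_{l=1}^N\alpha_lb_l$ with $b_l\in K^I$, meromorphic germs $\alpha_l$, and $N\le|I|-r+1$. If $\chi=0$, this contradicts \eqref{eq:lower}.

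\paragraph{Step 5: the case $\chi=1$.}
Now \eqref{eq:lower} forces the $\alpha_l$ to be algebraically independent over $K$. For each $\tau\in\C\setminus\{0\}$, the substitution $\alpha_l\mapsto\alpha_l/\tau$ is therefore a $K$-automorphism of $K(\alpha)$, and it sends $v$ to $v/\tau$. Suppose that a complex polynomial $\Psi$ satisfies $\Psi(1/v_1,\dots,1/v_n)=0$. Then $\Psi(\tau/v_1,\dots,\tau/v_n)=0$ for all $\tau\ne0$, and so $\Psi(0)=0$.

We construct such a relation with $\Psi(0)\ne0$. The inputs are centered, so $\prod_it_i=C_0$, where $C_0=e^{cn\beta}$ is positive and different from $1$. For softplus, take $\Psi(Z)=\prod_i(Z_i-1)-1/C_0$. For sigmoid and tanh, consider
\[
\prod_{s\in\{\pm1\}^n}\Big(\prod_it_i^{s_i}-C_0\Big).
\]
This Laurent polynomial vanishes on the arc and is invariant under each inversion $t_i\mapsto t_i^{-1}$. By \eqref{eq:rational}, it is a polynomial $\Psi$ in the $1/v_i$. Setting all $t_i=-1$ gives $\Psi(0)=((-1)^n-C_0)^{2^n}\ne0$. This contradiction proves Lemma~\ref{lem:finite}. \qed

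\section{Proof for the Morse--Bott property}\label{app:mb}

We discard finitely many null sets of labels.

\paragraph{Step 1: zero loss.}
By Sard's theorem, almost every $y$ is a regular value of $f:\U\to E$. Then $f^{-1}(y)$ is a manifold with tangent space $\ker Df$. On it the Hessian is $\xi\mapsto|Df\,\xi|^2$, so these points are Morse--Bott.

Now consider a critical point with $\delta\ne0$. Let $A=\{j:a_j\ne0\}$ be its set of \emph{active} neurons. There are finitely many choices of $A$, so we fix one. By \eqref{eq:delta},
\[
y=\varphi(u)-D\varphi(u)^{-1}\delta
\]
is a definable function of $(\delta,a_A,w_A)$. So we may discard any definable family of such triples that has dimension at most $n-2$. By \eqref{eq:crit} and Lemma~\ref{lem:finite}(a), each $\delta$ allows only finitely many $w_A$.

\paragraph{Step 2: discarding $\mu=0$.}
In this case $\delta\in D_A$ by \eqref{eq:crit}, and $a_A$ lies on a sphere of dimension $|A|-1$. By Lemma~\ref{lem:excl}, the family is empty or has dimension at most $(n-1-|A|)+(|A|-1)=n-2$.

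\paragraph{Step 3: discarding exceptional residuals.}
Let $\mathcal N$ be the set of $\delta\ne0$ for which some $F_j$, $j\in[m]$, has a degenerate critical point or has $0$ as a critical value. We claim that $\dim\mathcal N\le n-2$. For the critical value $0$, this is Lemma~\ref{lem:excl}.

For degeneracy, note that $h_\beta$ is an immersion of $\W$. Indeed, for a tangent vector $\omega\ne0$,
\[
\ip{(\omega^\top x_i)_i}{Dh_\beta\,\omega}=\frac1n\sum_i\sigma'(w^\top x_i+\beta)(\omega^\top x_i)^2>0 .
\]
So $\delta\mapsto dF_{\delta,\beta}|_w$ is surjective. By parametric transversality, $F_{\delta,\beta}$ has only nondegenerate critical points for almost every $\delta$. This proves the claim.

When $\mu\neq0$, the unit vector $a_A$ is proportional to $(F_j(w_j))_{j\in A}$, so $(\delta,w_A)$ determines it up to sign. We may therefore discard all triples with $\delta\in\mathcal N$.

\paragraph{Step 4: the active subnetwork.}
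Consider the network made of the neurons in $A$, with domain $\U_A$. At a remaining critical point, \eqref{eq:hesspsi} restricted to $\U_A$ is block diagonal, with blocks $-\mu I$ and $a_j\Hess F_j$. So it is nondegenerate.

We claim that the section $(\theta_A,y)\mapsto d\Loss|_{\theta_A}$ is transverse to zero there. Suppose that a tangent vector $\xi$ annihilates the range of its derivative. Variations of $y$ give $Df\,\xi=0$, and so $Du\,\xi=0$. Variations of $\theta_A$ and \eqref{eq:hess} then give $\Hess\psi_\delta[\xi,\cdot]=0$. Hence $\xi=0$, as claimed.

Transversality is an open condition, so parametric transversality applies on a neighborhood of these zeros. After discarding another null set of labels, every remaining critical point has a nondegenerate loss Hessian on $\U_A$.

\paragraph{Step 5: the inactive neurons.}
For $j\notin A$, we have $F_j(w_j)=0$ by \eqref{eq:crit}, and $dF_j|_{w_j}\ne0$ since $\delta\notin\mathcal N$. Keep $a$ and $w_A$ fixed, and let each inactive $w_j$ move in the hypersurface $\{F_j=0\}$. This preserves $u$, $\delta$ and \eqref{eq:crit}, so it gives a manifold $\M$ of critical points.

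Let $\xi$ be in the kernel of the full Hessian, and use \eqref{eq:hess} and \eqref{eq:hesspsi}. Testing against variations of an inactive $w_j$ gives $\alpha_j=0$. Testing against tangent vectors of $\U_A$ then shows that the active part of $\xi$ vanishes. Finally, testing against a variation of an inactive $a_j$ gives $dF_j(\omega_j)=0$. So $\xi$ is tangent to $\M$. Conversely, tangent vectors of a manifold of critical points lie in the kernel. This proves Lemma~\ref{lem:mb}. \qed

\section{Proof for gradient descent}\label{app:gd}

In the next two lemmas, $\Loss$ is any analytic loss that is scale-invariant in each block. The first is the two-phase argument of \citep{all}, with perturbations added.

\begin{lemma}\label{lem:auto}
Let $\eta>0$ and $\theta_{t+1}=G(\theta_t)+\zeta_t$, where $\sum_t\|\zeta_t\|\le r:=\frac13\min_b\|\theta_0^b\|$. Then $\sum_t\|\nabla\Loss(\theta_t)\|^2<\infty$, and all block norms stay bounded above and away from zero.
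\end{lemma}
\begin{proof}
By scale-invariance and compactness, there is $C>0$ with
\[
|\Loss|\le C,\qquad \|\nabla_b\Loss\|\le C/\|\theta^b\|,\qquad
|\nabla^2\Loss[\xi,\xi]|\le2C\sum_b\|\xi^b\|^2/\|\theta^b\|^2 .
\]
Put $R_{b,t}=\|\theta_t^b\|$ and $\Delta_{b,t}=\eta^2\|\nabla_b\Loss(\theta_t)\|^2$. Since $\nabla_b\Loss\perp\theta^b$, block $b$ of $G(\theta_t)$ has squared norm $R_{b,t}^2+\Delta_{b,t}$. Its norm is at least $R_{b,t}$ along the whole gradient step. So $R_{b,t}\ge2r$ for all $t$, and the $\Delta_{b,t}$ are bounded. Taylor's theorem gives
\begin{equation}\label{eq:descent}
\Loss(\theta_{t+1})-\Loss(\theta_t)\le\sum_b\Big(-\frac1\eta+\frac{C}{R_{b,t}^2}\Big)\Delta_{b,t}+O(\|\zeta_t\|).
\end{equation}
Call $t$ \emph{early} for $b$ if $R_{b,t}^2<2C\eta$. At an early time, the gradient step raises the block norm by at least $c\Delta_{b,t}$ for a fixed $c>0$, and the resulting norm is bounded by a constant. Gradient steps never lower the norm, and perturbations lower it by at most $r$ in total. So the sum of $\Delta_{b,t}$ over early times is finite.

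At all other times, the coefficient in \eqref{eq:descent} is at most $-1/(2\eta)$. Since $\Loss$ is bounded, summing gives $\sum_{b,t}\Delta_{b,t}<\infty$. The upper bound on the norms follows from $R_{b,t+1}\le R_{b,t}+\Delta_{b,t}/(4r)+\|\zeta_t\|$.
\end{proof}

Call a critical point \emph{unstable} if $\eta\nabla^2\Loss$ has an eigenvalue outside $[0,2]$. Strict saddles are unstable.

\begin{lemma}\label{lem:cone}
Each unstable critical point has an open ball $B$ around it, a direction $e$, and a number $\lambda>1$ with the following property. Fix any perturbations. The starting points whose orbits lie in $B$ at times $0,\dots,k$ meet each line parallel to $e$ in a set of diameter at most $\lambda^{-k}\operatorname{diam}B$.

Without perturbations, the initializations that converge to unstable critical points form a null set.
\end{lemma}
\begin{proof}
Let $J$ be the symmetric matrix $DG$ at the critical point. Let $\Pi$ project onto its eigenspaces of modulus greater than $1$, and let $1+4c$ be the smallest such modulus. Choose $B$ with $\|DG-J\|\le c$ on $B$, and choose $e$ in the range of $\Pi$.

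Suppose that two points of $B$ have a difference $v$ with $\|v-\Pi v\|\le\|\Pi v\|$. After one step, their difference $v^+$ is within $c\|v\|\le2c\|\Pi v\|$ of $Jv$. So
\[
\|v^+-\Pi v^+\|\le(1+2c)\|\Pi v\|\le\|\Pi v^+\| .
\]
Induction gives the first claim with $\lambda=1+2c$.

By Fubini's theorem, the points whose unperturbed orbits stay in $B$ forever form a null set. Countably many such balls cover the unstable critical points. It remains to check that preimages of null sets under $G$ are null. The function $\det DG$ is analytic and tends to $1$ along every ray as the scale grows. So it is not identically zero on any component of the domain, and $G$ is a local diffeomorphism outside a null set. This gives the required property.
\end{proof}

\begin{proof}[Proof for Lemma~\ref{lem:dyn}]
Replace $\Loss$ by $\eta\Loss$, so that $\eta=1$.

\textbf{Convergence.} By Lemma~\ref{lem:auto}, the iterates have a critical limit point $\theta^*$. Let $\M$ be the critical manifold through it. Near $\theta^*$, write $\theta_t=p_t+z_t$, where $p_t$ is the nearest point of $\M$. Let $H_t$ and $\T_t$ be the second and third derivatives of $\Loss$ at $p_t$, and let $\Pi_t$ project onto the tangent space there.

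The matrix $H_t$ vanishes on the tangent space and is uniformly invertible on the normal space. So $\|\nabla\Loss(\theta_t)\|$ and $\|z_t\|$ are comparable. The vector $(I-H_t)z_t$ is normal at $p_t$, so the nearest point to $p_t+(I-H_t)z_t$ is $p_t$. The derivative of the nearest-point map there is $\Pi_t+O(\|z_t\|)$. Taylor expansion of the gradient now gives
\begin{equation}\label{eq:normal}
\begin{aligned}
p_{t+1}&=p_t-\tfrac12\Pi_t\T_t[z_t,z_t]+O(\|z_t\|^3),\\
z_{t+1}&=(I-H_t)z_t-\tfrac12(I-\Pi_t)\T_t[z_t,z_t]+O(\|z_t\|^3).
\end{aligned}
\end{equation}
Fix a small ball around $\theta^*$. Start at a late time when $\theta_t$ is much closer to $\theta^*$ than the radius. As long as the iterates remain in the ball, the total movement of $p_t$ and each $\|z_{t+1}\|^2$ are bounded by a constant times the tail of $\sum_s\|\nabla\Loss(\theta_s)\|^2$. This tail is arbitrarily small, so they never leave. Hence $\theta_t\to\theta^*$.

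By Lemma~\ref{lem:cone}, for almost every initialization the spectrum of $H=\nabla^2\Loss(\theta^*)$ lies in $[0,2]$. Assume this from now on.

\textbf{Geometric rate.} Only the eigenvalue $2$ needs care. Put $\rho_t^2=\|z_t\|^2+2\|p_t-\theta^*\|^2$, so that $\rho_t\to0$. Split $z_t=z_t'+z_t''$ orthogonally, with $z_t'\in\ker(H-2I)$. The component of $z_t$ in $\ker H$ is $O(\rho_t\|z_t\|)$, because $z_t$ is normal at $p_t$. By \eqref{eq:normal}, for some $c<1$,
\[
z_{t+1}'=-z_t'+O(\rho_t\|z_t\|),\qquad \|z_{t+1}''\|\le c\|z_t''\|+O(\rho_t\|z_t\|).
\]
If $\|z_t'\|\le\|z_t''\|$ for all large $t$, then $z_t$ decays geometrically. By \eqref{eq:normal}, so does $p_t-\theta^*$, and we are done.

Otherwise, the ratio $s_t=\|z_t''\|/\|z_t'\|$ is less than $1$ at arbitrarily late times. At such times $s_{t+1}\le c's_t+O(\rho_t)$ with a fixed $c'<1$. So the ratio eventually stays below $1$ and tends to $0$, and $z_t\ne0$. It follows that $\|z_{t+1}\|/\|z_t\|\to1$ and $\rho_{t+1}/\rho_t\to1$. The same recursion then gives $s_t=O(\rho_t)$. Consequently,
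\[
(H_t-2I)z_t=O(\rho_t\|z_t\|),\quad z_{t+1}+z_t=O(\rho_t\|z_t\|),\quad z_t^\top(H-2I)z_t=O(\rho_t^2\|z_t\|^2).
\]
Let $\T=\nabla^3\Loss(\theta^*)$. We also have $H_t=H+\T[p_t-\theta^*]+O(\rho_t^2)$ and $(I-\Pi_t)(p_t-\theta^*)=O(\rho_t^2)$. Substituting into \eqref{eq:normal} gives the following, where $\equiv$ means equality up to $O(\rho_t^2\|z_t\|^2)$:
\begin{align*}
\|z_{t+1}\|^2-\|z_t\|^2&\equiv2\T[p_t-\theta^*,z_t,z_t]+\T[z_t,z_t,z_t],\\
2\|p_{t+1}-\theta^*\|^2-2\|p_t-\theta^*\|^2&\equiv-2\T[p_t-\theta^*,z_t,z_t],\\
\tfrac12\T[z_{t+1},z_{t+1},z_{t+1}]-\tfrac12\T[z_t,z_t,z_t]&\equiv-\T[z_t,z_t,z_t].
\end{align*}
The right sides add up to zero. (The first two lines express the coupling between oscillation and sharpness studied in \citep{damian}.) So $V_t=\rho_t^2+\frac12\T[z_t,z_t,z_t]$, which is positive and comparable to $\rho_t^2$ for large $t$, satisfies $V_{t+1}\ge(1-C\|z_t\|^2)V_t$. Since $\sum_t\|z_t\|^2<\infty$, it cannot tend to zero. This contradicts $\rho_t\to0$.
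\end{proof}

\begin{proof}[Proof for Theorem~\ref{thm:main}]
Take $y$ satisfying \eqref{eq:range} and outside the null set of Lemma~\ref{lem:mb}. That set does not depend on $\eta$. By Lemma~\ref{lem:dyn}, for every $\eta$ and almost every $\theta_0$, the iterates converge geometrically to a critical point with a positive semidefinite Hessian. By Lemma~\ref{lem:saddle}, this point has zero loss, and $\kappa>0$.

For the last claim, split the neurons into $\lfloor m/n\rfloor$ groups of size $n$ and a remainder. By \eqref{eq:kappa}, $\kappa$ is at least the sum of the corresponding constants of the groups. These are independent, identically distributed and almost surely positive. The strong law of large numbers completes the proof.
\end{proof}

\section{Proof for deep networks}\label{app:deep}

\begin{proof}[Proof for Theorem~\ref{thm:deep}]
Take $\kappa$ from Lemma~\ref{lem:deep}. Every critical point with positive loss is then unstable.

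(a) Cover the unstable critical points by countably many balls from Lemma~\ref{lem:cone}. Let $k_t=\lceil t^{1/3}\rceil$, and call $\theta_{t+1},\dots,\theta_{t+1+k_t}$ the \emph{window} at $t$. Fix a ball $B$ of the cover, and condition on all perturbations except $\zeta_t$. Then $\theta_{t+1}$ is uniform in a ball of radius $\nu/(t+1)^2$. By Lemma~\ref{lem:cone} and Fubini's theorem, the window lies in $B$ with probability $O(\lambda^{-k_t}(t+1)^2/\nu)$. This is summable. By the Borel--Cantelli lemma, almost surely each ball contains only finitely many windows.

We have $\sum_t\|\zeta_t\|\le2\nu$, so Lemma~\ref{lem:auto} applies and $\sum_t\|\theta_{t+1}-\theta_t\|^2<\infty$. The interval $[N,2N]$ contains $\Omega(N^{2/3})$ disjoint windows. In one of them the squared steps sum to $O(N^{-2/3})$. By the Cauchy--Schwarz inequality, its diameter is $O(N^{-1/6})$.

A subsequence of these windows converges to a single point, which is critical. This point cannot lie in any ball of the cover, so it has zero loss. Finally, $|\Loss(\theta_{t+1})-\Loss(\theta_t)|=O(\|\nabla\Loss(\theta_t)\|^2+\|\zeta_t\|)$ is summable. So $\Loss(\theta_t)$ converges, and its limit is zero.

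(b) The first claim follows from Lemma~\ref{lem:cone}. If $\eta\le\min_b\|\theta_0^b\|^2/(2C)$, with $C$ as in Lemma~\ref{lem:auto}, then no time is early. So \eqref{eq:descent} gives
\[
\Loss(\theta_t)-\Loss(\theta_{t+1})\ge\tfrac12\|\nabla\Loss(\theta_t)\|\,\|\theta_{t+1}-\theta_t\| .
\]
Gradient iterates that satisfy this inequality, and have a limit point near which $\Loss$ is analytic, converge to that point. This is the \L ojasiewicz argument of \citep[Theorem~3.2]{ama}. Lemma~\ref{lem:auto} supplies the limit point.
\end{proof}

\section{Proof for equal shifts}\label{app:equal}

\begin{proof}[Proof for Proposition~\ref{prop:equal}]
Parametrize the ellipse $\W$ by an angle $s$, and write $h(s)$ for $h_\beta$. The curve $h$ spans $E$, since otherwise some $F_{\delta,\beta}$ would vanish identically, against Lemma~\ref{lem:finite}(a). As $\dim E\ge3$, the Wronskian criterion for analytic functions gives $s_0$ at which $h,h',h''$ are independent. Choose $\delta_0$ orthogonal to $h(s_0)$ and $h'(s_0)$, with $\ip{\delta_0}{h''(s_0)}>0$. For small $\tau>0$, put
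\[
u_0=2h(s_0),\qquad y_0=\varphi(u_0)-\tau D\varphi(u_0)^{-1}\delta_0 .
\]
For the labels $y_0$ we have $|y_0|<\gamma$, $\nabla\Lambda(u_0)=\tau\delta_0$ and $\nabla^2\Lambda(u_0)\succ0$. So $(2,s_0)$ is a nondegenerate local minimum of $(c,s)\mapsto\Lambda(ch(s))$. By the implicit function theorem, for all $y$ in a small ball $Y$ around $y_0$ there is a nearby minimum $(c,s)$, with $1<c<3$, at which
\[
\nabla^2\Lambda\succ0,\qquad \ip\delta h=\ip\delta{h'}=0<\ip\delta{h''} .
\]

Let $m\ge9$. Place all neurons at the angle $s$, and let $a$ range over the positive unit vectors with $\sum_ja_j=c$. Since $1<c<\sqrt m$, this is a nonempty manifold $\M$. It consists of critical points with the same positive loss. By \eqref{eq:hess} and \eqref{eq:hesspsi}, the Hessian is
\[
\nabla^2\Lambda[Du\,\xi,Du\,\xi]+\ip\delta{h''}\sum_ja_j\omega_j^2 .
\]
It is positive semidefinite, and its kernel is the tangent space of $\M$. Given $\eta$, scale a point of $\M$ up until the spectrum of $\eta\nabla^2\Loss$ lies in $[0,1]$. Near that point, \eqref{eq:normal} shows that $z_t$ contracts geometrically while $p_t$ moves by $O(\|z_t\|^2)$ per step. So all nearby initializations converge to positive loss.

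It remains to attain zero loss. Fix a basis $h(s_1),\dots,h(s_{n-1})$ of $E$, and write $\varphi^{-1}(y)=\sum_kc_kh(s_k)$. The coefficients are bounded on $Y$. Use $N$ neurons at each $s_k$, with output weights $c_k/N$. For large $N$ these weights have norm less than $1$. Add two identical neurons with opposite output weights to make $\|a\|=1$, and give the remaining neurons output weight zero. Then $f=y$.
\end{proof}

\end{document}
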